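# Safe Exploration Attains the Preview Value for Convex Tasks with a Robust Backup Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for safe exploration usually refer to a set that depends on the unknown system, such as a connected component of its safe plans. They do not tell us in advance whether a given task will be learned. We answer this question for deterministic finite-horizon problems with convex constraints and costs, whose nonlinear dynamics lie pointwise in a convex family of affine models. Suppose that a backup controller is robustly safe for this family, with a margin. Under standard kernel assumptions, we give a Gaussian process model predictive controller that is safe with high probability. In all but boundedly many episodes, it comes within $\varepsilon$ of the *preview value*, the worst-case cost of a controller that is told all future model errors. If the error may depend on the time step and the model class is sufficiently rich, this value equals the worst-case cost of a controller that knows the dynamics. For such classes with a large norm bound, the robust backup is also necessary, apart from a boundary case. The proof applies Browder's fixed-point theorem to connect the backup trajectory, through safe trajectories of the true system, to one that nearly attains the preview value.

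## I. Introduction

A learning controller for a safety-critical system may only try plans that it can already certify. In the SafeMPC scheme of Koller et al. [1], the certificate is a tube of predicted states that satisfies the constraints and returns to a safe set. Data shrink the tubes, which makes nearby plans available. This process is local. For a nonlinear system, the safe plans can form many connected components, and the component in which learning starts might contain no useful plan.

An engineer needs to know before deployment whether this will happen. Given a prior model and bounds on its error, which tasks is a safe learner guaranteed to master? Robust control provides a conservative answer by treating the error as a new disturbance at each step. However, as emphasized in [1], the errors are not independent. They are values of one continuous function.

We show that, for convex tasks with a robust backup, this dependence is worth as much as a perfect forecast. The constraints must be robustly feasible under causal feedback. The task itself only has to be feasible for a controller that sees the entire error sequence in advance.

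*Related Work.* Robust learning-based model predictive control (MPC) uses data to improve the cost but keeps its constraints tightened [2]. Safe exploration methods instead enlarge the certified set [1], [3], [4]. ActSafe is near-optimal within an iterated expansion of a safe seed [5]. Prajapat et al. [6] prove near-optimality without resets within a connected component of safe policies. Further guarantees for constraints in expectation appear in [7], [8]. Yang et al. [9] describe the limit of exploration as an equilibrium between a feasible zone and an uncertain model. The benchmarks in [5], [6], [9] depend on the true system. They cannot in general be replaced by its global optimum, since safety can rule out the experiments needed to find it [10].

Controllers with preview have been studied for invariance [11] and as benchmarks for regret [12]. Fixed-point proofs of controllability for perturbed linear systems are classical [13], and a similar notion of self-consistency underlies performative prediction [14]. Such existence arguments do not provide a safe way to find the solution. For that we use the parametric fixed-point theorem of Browder [15].

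*Our Contribution.* For convex constraints and costs, we prove the following.

1. Given a robust backup, a variant of SafeMPC safely attains the preview value up to any $\varepsilon>0$ (Theorem 1). The error may have an arbitrarily large Lipschitz constant, and we assume neither controllability nor connectedness. Time-invariant systems and operation without resets are included.
2. For rich classes of step-dependent errors, the preview value is the exact minimax value of safe learning. Knowing the dynamics does not improve it (Theorem 2).
3. For the same classes, the sign of a robust feasibility margin decides whether safe operation is possible at every norm bound (Theorem 3).

To our knowledge, this is the first exact description, in terms of the prior alone, of what safe learning can guarantee for a nonparametric class of nonlinear systems. Our exploration argument is a variant of those in [6], [16]. The main new step is Lemma 4, which shows that the explored component contains a good plan.

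## II. Problem Statement

The system runs in episodes of $T$ steps,
$$x_{t+1}=f_t(z_t)=h_t(z_t)+g_t(z_t),\qquad z_t=(x_t,u_t)\in\mathbb R^{d},\quad 0\le t<T, \tag{1}$$
where $d=n_x+n_u$, the prior model $h$ is known, and the error $g$ is unknown. The functions $f_t$ are the same in every episode. We set $z_T=x_T$ and write $\mathbf z=(z_0,\dots,z_T)$ for a trajectory. Norms are Euclidean, and the distance between trajectories is $\max_t|z_t-z_t'|$.

Let $q_0=\dots=q_{T-1}$ and $q_T$ be convex and 1-Lipschitz, with nonempty compact sublevel sets
$$\mathcal Z=\{q_0\le0\},\qquad \mathcal X_{\rm safe}=\{q_T\le0\}.$$
A trajectory is *safe* if $q_t(z_t)\le0$ for all $t\le T$. It has *margin* $\alpha$ if $q_t(z_t)\le-\alpha$ for all $t\le T$. Polytopic constraints are a special case.

Each episode comes with an initial state $x_0$ in a compact set $\mathcal X_0$ and a convex, 1-Lipschitz objective $J:\mathcal Z^T\times\mathcal X_{\rm safe}\to[0,1]$. Both may depend on the past. If $\mathcal X_0=\mathcal X_{\rm safe}$, each episode can start where the previous one ended, so no resets are needed.

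As in [1], the state is available for feedback, and the statistical model is trained on measurements of $f_t(z_t)$. Each coordinate of the measurement noise is conditionally $\lambda$-sub-Gaussian, with $\lambda>0$. Our lower bounds hold even for exact measurements.

**Assumption 1.** The maps $h_t$ are Lipschitz on $\mathcal Z$. Each coordinate of $g$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $\{0,\dots,T-1\}\times\mathcal Z$. The feature map of $k$ is Lipschitz in $z$, and its information capacity, defined in Sec. III, satisfies $\gamma_n^2=o(n)$.

It follows that the $f_t$ have a known Lipschitz constant $L\ge1$ on $\mathcal Z$. The kernel conditions hold for linear kernels, squared exponential kernels, Matérn kernels with $\nu>\max\{1,d/2\}$, and their sums [17], [18]. A kernel that ignores $t$ describes a time-invariant error.

**Assumption 2.** For each $t$ there is a compact convex set $\mathcal M_t$ of affine maps $\mathbb R^d\to\mathbb R^{n_x}$ such that
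$$f_t(z)\in\{M_t(z):M_t\in\mathcal M_t\}\qquad\text{for all }z\in\mathcal Z .$$

We call $\mathcal M=\prod_t\mathcal M_t$ the *envelope*. Each $M\in\mathcal M$ defines an affine time-varying system $x_{t+1}=M_t(z_t)$. The map that matches $f_t(z)$ may vary with $z$, as in global linearization [19]. One example is a linear model with a nonlinear error that takes values in a compact convex set [2]. Another is an Euler-discretized pendulum with uncertain mass and friction, where $\sin\theta$ is written as $\theta$ times a bounded coefficient.

**Assumption 3.** We are given Lipschitz feedback laws $\pi_t^{\rm safe}$ and a number $\alpha\in(0,1]$. For every $M\in\mathcal M$ and $x_0\in\mathcal X_0$, the closed-loop trajectory of $M$ has margin $\alpha$.

Let $\kappa\ge1$ be a common Lipschitz constant of the maps $x\mapsto(x,\pi^{\rm safe}_t(x))$. Let $\mathcal F_B$ be the class of systems that satisfy Assumptions 1 and 2. By induction on $t$, the backup trajectory of any $f\in\mathcal F_B$ is also that of some $M\in\mathcal M$, so it is safe.

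**Definition 1.** Let $\delta\in(0,1)$. A possibly randomized, history-dependent controller is *$\delta$-safe* if, for every $f\in\mathcal F_B$ and every choice of initial states and objectives, all episodes are safe with joint probability at least $1-\delta$.

**Definition 2.** Given $x_0$ and $J$, let
$$V(M)=\min\{J(\mathbf z):\mathbf z\text{ is a safe trajectory of }M\text{ from }x_0\}. \tag{2}$$
The *preview value* is $V_{\rm pre}=\sup_{M\in\mathcal M}V(M)$.

Problem (2) is convex, and it is feasible under Assumption 3. Its first input may depend on the last model $M_{T-1}$. The goal is to attain $V_{\rm pre}$ on the nonlinear system (1) with a causal, $\delta$-safe controller.

## III. Background

### A. Gaussian Processes

We model each coordinate of $g$ by a Gaussian process (GP) with kernel $k$ and noise variance $\lambda^2$. After $n$ stored samples, let $\hat f_t(z)$ be the prior model plus the posterior mean, and let $\sigma_n(t,z)$ be the posterior standard deviation. Define
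$$\gamma_n=\max\tfrac12\ln\det(I+\lambda^{-2}K_n),\qquad \beta_n=\sqrt{n_x}\Big(B+\sqrt{2\gamma_n+2\ln(n_x/\delta)}\Big),$$
where the maximum is over the kernel matrices $K_n$ of $n$ points. We write $\omega_t(z)=\beta_n\sigma_n(t,z)$ for the current confidence width.

**Lemma 1** ([20, Thm. 3.11], with a union bound over coordinates). Suppose that Assumption 1 holds and that each stored point is selected independently of its future measurement noise, using only the past. With probability at least $1-\delta$, we have $|f_t(z)-\hat f_t(z)|\le\omega_t(z)$ for all $n$, $t$ and $z\in\mathcal Z$.

Fix a threshold $\eta>0$. We call $z\in\mathcal Z$ *resolved* at step $t$ if $\omega_t(z)\le\eta$, and denote the closed set of these points by $S_t$. Let $N$ be the least positive integer with
$$N\ln\!\Big(1+\frac{\eta^2}{\lambda^2\beta_N^2}\Big)\ge2\gamma_N. \tag{3}$$
It is finite because $\beta_n^2\gamma_n=o(n)$.

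If we only store points that are unresolved at the time, we store fewer than $N$. Indeed, $\ln\det(I+\lambda^{-2}K_N)$ is the sum of $\ln(1+\lambda^{-2}\sigma_{n-1}^2)$ over the stored points [17]. Each of them has $\sigma_{n-1}>\eta/\beta_N$, so $N$ points would contradict (3).

### B. Continua of Fixed Points

A *continuum* is a nonempty compact connected set.

**Lemma 2** (Browder [15]; see also [21]). Let $K$ be a nonempty compact convex subset of a finite-dimensional space, and let $\Phi:[0,1]\times K\to K$ be continuous. Then $\{(s,y):\Phi(s,y)=y\}$ contains a continuum that meets both $\{0\}\times K$ and $\{1\}\times K$.

We also use a standard compactness fact. In a compact metric space, every sequence of continua has a subsequence that converges to a continuum in the Hausdorff metric.

## IV. Safe Learning and Preview

We first connect the backup trajectory to a good trajectory of the true system. We then show that an MPC scheme explores this connection, and finally prove the converse results. Assumptions 1–3 hold in Secs. IV-A to IV-C, and $\varepsilon\in(0,1]$.

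### A. From Preview Plans to True Trajectories

Fix $x_0$ and $J$. For the affine systems, convexity lets us deform the backup into a nearly optimal plan.

**Lemma 3.** There is a continuous map $(s,M)\mapsto\mathbf z(s,M)$ on $[0,1]\times\mathcal M$ such that:

1. $\mathbf z(s,M)$ is a trajectory of $M$ from $x_0$ with margin $\varepsilon\alpha/12$;
2. $\mathbf z(0,M)$ is the backup trajectory of $M$;
3. $J(\mathbf z(1,M))\le V(M)+\varepsilon/2$.

*Proof.* Let $\mathbf u^0(M)$ be the input sequence that the backup generates on $M$. It is continuous in $M$. For fixed $M$, the trajectory is an affine function of the inputs, so the constraints and the cost are convex in them. The function $V$ is lower semicontinuous: if $M^j\to M$, optimal trajectories for $M^j$ have limit points, and these are safe trajectories of $M$.

Put $b=\varepsilon/6$. For each $M$, mix an optimal input sequence for (2) with $\mathbf u^0(M)$, using weights $1-b$ and $b$. On $M$, the resulting sequence $\bar{\mathbf u}_M$ has margin $b\alpha$ and cost at most $V(M)+b$. Hence, on every $M'$ in some neighborhood of $M$, it has margin $b\alpha/2$ and cost at most
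$$V(M)+2b\le V(M')+3b.$$

Cover $\mathcal M$ by finitely many such neighborhoods, with centers $M^i$ and a subordinate continuous partition of unity $\varphi_i$. Set $\mathbf u^1(M)=\sum_i\varphi_i(M)\bar{\mathbf u}_{M^i}$. By convexity, this sequence has margin $b\alpha/2$ and cost at most $V(M)+3b$ on $M$.

Let $\mathbf z(s,M)$ be the trajectory of $M$ under $(1-s)\mathbf u^0(M)+s\,\mathbf u^1(M)$. Convexity again gives the margin $b\alpha/2=\varepsilon\alpha/12$. ∎

We cannot implement this deformation directly. The inputs depend on $M$, while the sequence $M$ that matches the true system depends on the inputs. We therefore look for forecasts $M$ that come true when we act on them.

**Lemma 4.** There is a continuum $\mathcal C$ of trajectories of the true system $f$ from $x_0$, all with margin $\varepsilon\alpha/12$, that contains the backup trajectory and a trajectory $\mathbf z^\star$ with
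$$J(\mathbf z^\star)\le V(M^\star)+\varepsilon/2\le V_{\rm pre}+\varepsilon/2 .$$
Here $M^\star\in\mathcal M$ is a model of which $\mathbf z^\star$ is also a trajectory.

*Proof.* Fix an integer $j\ge1$. By Assumption 2, each point of $\mathcal Z$ has a neighborhood on which a single map in $\mathcal M_t$ is within $1/j$ of $f_t$. Since $\mathcal M_t$ is convex, a partition of unity gives a continuous map $m_t^j:\mathcal Z\to\mathcal M_t$ with
$$\big|\,[m_t^j(z)](z)-f_t(z)\big|\le1/j\qquad\text{for all }z\in\mathcal Z.$$

Define $\Phi^j:[0,1]\times\mathcal M\to\mathcal M$ by $\Phi^j_t(s,M)=m_t^j(z_t(s,M))$. This map is well defined and continuous by Lemma 3. By Lemma 2, it has a continuum $\mathcal D^j$ of fixed points that meets $s=0$ and $s=1$. On $\mathcal D^j$,
$$\big|M_t(z_t(s,M))-f_t(z_t(s,M))\big|\le1/j\qquad\text{for all }t<T. \tag{4}$$

A subsequence of the $\mathcal D^j$ converges to a continuum $\mathcal D$, which also meets $s=0$ and $s=1$. By continuity, the left side of (4) vanishes on $\mathcal D$. Thus
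$$\mathcal C=\{\mathbf z(s,M):(s,M)\in\mathcal D\}$$
is a continuum of trajectories of $f$ with the stated margin. A point of $\mathcal D$ with $s=1$ provides $M^\star$ and $\mathbf z^\star$.

A point with $s=0$ provides a trajectory of $f$ from $x_0$ with $u_t=\pi_t^{\rm safe}(x_t)$ for all $t$. There is only one such trajectory, namely the backup trajectory. ∎

The last step is where causality of the backup matters. For $s>0$ there may be many self-consistent trajectories, lying in different components of the safe set. At $s=0$ there is exactly one, so the continuum must pass through the trajectory from which learning starts. Neither $s$ nor the cost has to vary monotonically along it.

### B. Multi-step Predictions

As in [1], we evaluate the GP at one point per step and bound the remainder by a Lipschitz argument. Balls suffice in place of general ellipsoids.

A *plan* consists of anchors $a_t\in\mathcal Z$ and control laws $\pi_t$, for $t<T$. The laws are either all constant, which we call *open-loop*, or all given by the backup. Starting from $R_0=\{x_0\}$, define
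$$Z_t=\{(x,\pi_t(x)):x\in R_t\},\qquad r_{t+1}=\omega_t(a_t)+L\max_{z\in Z_t}|z-a_t|, \tag{5}$$
where $R_{t+1}$ is the closed ball with center $\hat f_t(a_t)$ and radius $r_{t+1}$. Set $Z_T=R_T$. On the event of Lemma 1,
$$z\in Z_t\cap\mathcal Z\ \Longrightarrow\ f_t(z)\in R_{t+1}. \tag{6}$$

A plan is *admissible* if it uses the backup, or if $q_t\le0$ on $Z_t$ for all $t\le T$. It is *informative* if $Z_t\cap S_t=\emptyset$ for some $t<T$.

The next lemma shows that tubes are thin near resolved points. Put $\rho_t=(10\kappa L)^t\eta$.

**Lemma 5.** Assume the event of Lemma 1. Let $\mathbf z$ be a safe trajectory of $f$ under open-loop inputs or under the backup, and let $t\le T$. Suppose that $\operatorname{dist}(z_i,S_i)\le\rho_i$ for all $i<t$, and choose each of these anchors $a_i$ as a point of $S_i$ nearest to $z_i$. Then, for all $i\le t$, every point of $Z_i$ is within $\rho_i/2$ of $z_i$.

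*Proof.* By (6), $z_i\in Z_i$ for all $i$. The claim holds for $Z_0=\{z_0\}$. If it holds for some $i<t$, then
$$r_{i+1}\le\eta+\tfrac32L\rho_i\le\tfrac52L\rho_i.$$
The ball $R_{i+1}$ contains $x_{i+1}$, so all its points are within $5L\rho_i$ of $x_{i+1}$. Hence all points of $Z_{i+1}$ are within $5\kappa L\rho_i=\rho_{i+1}/2$ of $z_{i+1}$. ∎

### C. The Algorithm

We use the threshold
$$\eta=\frac{\varepsilon\alpha}{12\,(10\kappa L)^T},\qquad\text{so that}\qquad\rho_T=\frac{\varepsilon\alpha}{12}. \tag{7}$$
As usual, the choices of the solver are taken to be measurable.

> **Algorithm 1.** In each episode, observe $x_0$ and $J$ and proceed as follows.
>
> 1. If an admissible informative plan exists, execute one.
> 2. Otherwise, execute an admissible open-loop plan that minimizes $\max_{Z_0\times\dots\times Z_T}J$ up to $\varepsilon/4$. If there is none, execute the backup.
> 3. If the episode visited an unresolved point, add the first such point and its measurement to the GP.

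**Theorem 1.** Let Assumptions 1–3 hold, with convex constraints and objectives as in Sec. II, and define $N$ by (3) and (7). With probability at least $1-\delta$, every episode of Algorithm 1 is safe, and all but at most $N$ episodes satisfy
$$J(\mathbf z)\le V_{\rm pre}+\varepsilon .$$
Here $V_{\rm pre}$ is the preview value for the initial state and objective of that episode.

*Proof.* Whether a point is stored does not depend on its own measurement, so Lemma 1 applies. We work on its event. The backup is safe, and admissible open-loop plans are safe by induction with (6). In both cases $z_t\in Z_t$ for all $t$. Every episode that uses step 1 therefore visits an unresolved point. By Sec. III-A, there are fewer than $N$ such episodes.

Now consider an episode in which no admissible informative plan exists. For a trajectory $\mathbf z$, define
$$\psi(\mathbf z)=\max_{t<T}\frac{\operatorname{dist}(z_t,S_t)}{\rho_t},$$
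where the distance to an empty set is infinite.

The backup trajectory has $\psi<1$. Otherwise, take the first $t$ with $\operatorname{dist}(z_t,S_t)\ge\rho_t$. Lemma 5 gives anchors for which $Z_t\cap S_t=\emptyset$, so there is an admissible informative plan. In particular, all $S_t$ are nonempty and $\psi$ is continuous.

Let $\mathcal C$ be the continuum of Lemma 4. Take $\mathbf z\in\mathcal C$ with $\psi(\mathbf z)\le1$, and form the open-loop plan with its inputs and nearest resolved anchors. By Lemma 5, each $Z_t$ lies within $\rho_t/2$ of $z_t$. Since $\mathbf z$ has margin $\rho_T$, this plan is admissible. If $\psi(\mathbf z)=1$, it is also informative, at a step that attains the maximum. Hence $\psi$ never equals $1$ on $\mathcal C$.

Since $\mathcal C$ is connected and contains the backup trajectory, $\psi<1$ on all of $\mathcal C$. The plan formed from $\mathbf z^\star$ is thus admissible, with worst-case cost at most $J(\mathbf z^\star)+\rho_T/2$. The cost incurred in step 2 is at most
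$$V(M^\star)+\frac\varepsilon2+\frac\varepsilon{24}+\frac\varepsilon4\le V_{\rm pre}+\varepsilon. \qquad ∎$$

Algorithm 1 does not use the envelope. The bound therefore holds simultaneously for every envelope of the true system for which the backup has margin $\alpha$, including envelopes that the designer does not know.

### D. Optimality

For the converse results, the class has to contain enough systems.

**Assumption 4.** The maps $h_t$ are smooth on $\mathbb R^d$. There are a closed ball $D$ containing $\mathcal Z$ in its interior, an integer $p$ and a constant $C$ such that every tuple $\phi=(\phi_0,\dots,\phi_{T-1})$ of smooth functions satisfies $\|\phi\|_k\le C\max_t\|\phi_t\|_{C^p(D)}$.

This holds if each step has its own independent Matérn or linear-plus-Matérn GP, because the RKHS at each step is then a Sobolev space [22]. Assumption 4 implies $\mathcal M\subset\mathcal F_B$ for all $B$ above a finite value $B_0$.

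Fix $x_0$ and $J$ for all episodes. Call a cost $v$ *safely attainable* if there are a $\delta$-safe controller and an integer $N'$ such that, for each $f\in\mathcal F_B$, with probability at least $1-\delta$ all but $N'$ episodes cost at most $v$. Let $V_{\rm learn}$ be the infimum of these costs. We compare it with the worst-case cost when the dynamics are known,
$$V_{\rm known}=\sup_{f\in\mathcal F_B}\min\{J(\mathbf z):\mathbf z\text{ is a safe trajectory of }f\text{ from }x_0\}.$$

**Theorem 2.** Under Assumptions 1–4, for every $B\ge B_0$ and $\delta\in(0,1/2)$,
$$V_{\rm learn}=V_{\rm known}=V_{\rm pre}.$$

*Proof.* Since $\mathcal M\subset\mathcal F_B$, we have $V_{\rm pre}\le V_{\rm known}$. If $v$ is safely attainable, then on each $f\in\mathcal F_B$ the controller produces a safe trajectory of cost at most $v$ with probability at least $1-2\delta>0$. Hence $V_{\rm known}\le V_{\rm learn}$. Theorem 1 gives $V_{\rm learn}\le V_{\rm pre}+\varepsilon$ for every $\varepsilon\in(0,1]$. ∎

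Within these assumptions, the kernel, the norm bound and the noise level affect how long learning takes, but not its minimax value. The same holds for the explored region. Let $\operatorname{Reach}_t(M)$ be the set of states at step $t$ of the safe trajectories of $M$ from $x_0$.

**Corollary 1.** In the setting of Theorem 2, a state $y$ can be safely approached at step $t$, to every accuracy and uniformly over $\mathcal F_B$, if and only if
$$y\in\bigcap_{M\in\mathcal M}\operatorname{Reach}_t(M).$$
In particular, these states form a convex set.

*Proof.* Take $J$ to be a small positive multiple of $|x_t-y|$. The stated property means that $V_{\rm learn}=0$. By Theorem 2, this holds exactly when $V(M)=0$ for all $M$. Each set $\operatorname{Reach}_t(M)$ is convex. ∎

It remains to examine the backup. Define the worst-case constraint violation under causal feedback by $U_T=q_T$ and
$$Q_t(z)=\max\Big\{q_t(z),\ \max_{M_t\in\mathcal M_t}U_{t+1}(M_t(z))\Big\},\qquad U_t(x)=\inf_uQ_t(x,u).$$
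The $q_t$ are bounded below. By backward induction, all $Q_t$ and $U_t$ are therefore finite, convex and Lipschitz. Put $\bar U=\max_{\mathcal X_0}U_0$.

**Theorem 3.** Let Assumptions 1 and 2 hold.

1. If $\bar U<0$, a backup satisfying Assumption 3 exists, so Theorem 1 applies for every $B$.
2. If $\bar U>0$ and Assumption 4 holds, then for each $\delta\in(0,1)$ and all sufficiently large $B$, no controller is $\delta$-safe.

*Proof.* For the first part, set $K_0=\mathcal X_0$ and suppose that $K_t\subset\{U_t<0\}$ is compact. Each $x\in K_t$ has an input $u$ with $Q_t(\cdot,u)<0$ near $x$. Combine finitely many of these inputs with smooth, compactly supported weights that form a partition of unity on $K_t$. This gives a Lipschitz law $\pi_t^{\rm safe}$, and convexity implies $Q_t(x,\pi_t^{\rm safe}(x))<0$ on $K_t$. The set $K_{t+1}$ of all successors under $\mathcal M_t$ is then a compact subset of $\{U_{t+1}<0\}$. After $T$ steps, compactness provides a uniform margin.

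For the second part, start from a state with $U_0(x_0)=\bar U$. We construct finitely many smooth systems that imitate a worst-case disturbance. Let $\Lambda>0$ be a common Lipschitz constant of all maps $z\mapsto U_{t+1}(M_t(z))$. Take a grid of cubes with side $\ell$ and diameter at most $\bar U/(2\Lambda T)$. Fix an integer $P>Td/(1-\delta)$ and consider the $P$ translates of the grid by $(i\ell/P)(1,\dots,1)$, for $0\le i<P$.

For each step and each translate, assign to every cube a map in $\mathcal M_t$ that maximizes $U_{t+1}(M_t(c))$ at its center $c$. Mollify this piecewise constant assignment with radius $\zeta<\ell/(2P)$. The result is a smooth map $m_t$ with values in $\mathcal M_t$, and we set $f_t(z)=[m_t(z)](z)$. If $z$ is farther than $\zeta$ from all cube boundaries, then
$$U_{t+1}(f_t(z))\ge\max_{M_t\in\mathcal M_t}U_{t+1}(M_t(z))-\frac{\bar U}{2T}. \tag{8}$$
By Assumption 4, all $P^T$ systems obtained in this way lie in $\mathcal F_B$ for large $B$.

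Choose the translate uniformly and independently for each step, and consider the first episode. Each coordinate of a given point is within $\zeta$ of a grid hyperplane for at most one translate. Moreover, $z_t$ is independent of the translate used at step $t$. Thus, with probability at least $1-Td/P>\delta$, inequality (8) applies at every step until the episode ends or a constraint is violated.

On this event, suppose that $q_t(z_t)\le0$ for all $t<T$. Whenever $U_t(x_t)>0$, the inequality $U_t(x_t)\le Q_t(z_t)$ and (8) give
$$U_{t+1}(x_{t+1})\ge U_t(x_t)-\frac{\bar U}{2T}.$$
Hence $q_T(x_T)\ge\bar U/2>0$, and the episode is unsafe. By averaging, one of the $P^T$ systems has a violation probability greater than $\delta$. ∎

### E. Discussion

*Computing the guarantee.* Consider a linear model with an additive error in a polytope. The value (2) is convex in the error sequence, so $V_{\rm pre}$ is the maximum of finitely many convex programs, one for each sequence of vertices. A cheaper upper bound comes from affine disturbance feedback [23] with the causality constraint on the gain matrix removed. By Theorem 1, safe learning attains the value of this noncausal design up to $\varepsilon$.

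*Time-invariant classes.* Theorem 1 applies to them unchanged. Our converse proofs use errors that depend on the step, and a time-invariant class may have a value below $V_{\rm pre}$. The equalities of Theorem 2 still hold whenever the class contains a sequence $M$ that attains the supremum in Definition 2.

*Limitations.* The optimality is minimax, and we do not claim the optimum of each individual system. The dynamics have no process noise. The optimization problems in Algorithm 1 are nonconvex, and we bound only the number of episodes. That bound is exponential in $T$, which Sec. V-C shows to be unavoidable in general. Theorem 3 does not cover $\bar U=0$.

## V. Examples

### A. Learning versus Robust Control

Consider an integrator with an input delay of $m\ge1$ steps,
$$\xi_{t+1}=\xi_t+u_{t-m}+w_t,\qquad w_t=g(z_t)\in[-1,1].$$
The state consists of $\xi_t$ and the last $m$ inputs, and each episode starts from zero. We require $|\xi_t|\le m+1+\alpha$ and $|u_t|\le2$, and take $T=3m+1$. The task is to end at a target $y$ with $|y|\le m+1$.

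The backup $u_t=-(\xi_t+u_{t-1}+\dots+u_{t-m})$ gives $u_0=0$ and $u_t=-w_{t-1}$ for $t\ge1$. Then $\xi_t$ is a sum of at most $m+1$ errors, so Assumption 3 holds.

Against independent disturbances, no causal controller can react to the last $m+1$ errors in time. Its worst-case distance from $y$ is at least $m+1$, which is almost half the width of the constraint interval.

With preview, we have $|\xi_m|\le m$ and can choose $u_t=v_t-w_{t+m}$ with $|v_t|\le1$. This moves the state monotonically to $y$ in the remaining $2m+1$ steps, so $V_{\rm pre}=0$. By Theorem 1, Algorithm 1 safely learns to reach each such target to any prescribed accuracy. This holds for every error in $[-1,1]$ that satisfies Assumption 1, even one that locally reverses the effect of the input.

### B. Convexity Is Needed

Let $T=1$ and $x_1=u+g(u)$, with $|g|\le1$ and $|u|\le7$. Take the nonconvex terminal set $[-2,2]\cup[4.9,5.1]$ and the cost $|x_1-5|/7$. The input $u=0$ is a robust backup, and $V_{\rm pre}=0$.

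Let $\chi$ be smooth and nondecreasing, equal to $0$ for $u\le3.2$ and to $1$ for $u\ge3.5$. Suppose that the class contains $g=\chi$ and $g=-\chi$. These systems agree for $u\le2$. Among larger inputs, the safe ones are $[3.9,4.1]$ for the first system and $[5.9,6.1]$ for the second.

The first input above $2$ is therefore unsafe for at least one of two systems that the controller cannot yet distinguish. A $\delta$-safe controller ever uses such an input with probability at most $2\delta$. For $\delta<1/3$, it follows that $V_{\rm learn}\ge3/7$.

### C. Dependence on the Horizon

Let the state be $(\xi,y)$, with all state and input coordinates constrained to $[-2,2]$, and let
$$(\xi_1,y_1)=(\phi(\xi_0),u_0),\qquad(\xi_{t+1},y_{t+1})=(2\xi_t,y_t)\quad(t\ge1).$$
Only $\phi$ is unknown, with $|\phi|\le2^{1-T}$. Take $\mathcal X_0=[-1,1]\times\{0\}$ and $J=|\xi_T-y_T|/4$. The zero input is a backup with margin $1$, and $V_{\rm pre}=0$.

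Use an independent Matérn GP for each step, with $p$ as in Assumption 4. Let $\phi$ consist of $P=\lfloor2^{T/p}\rfloor$ disjoint bumps of width $2/P$, height $2^{1-T}$ and independent uniform signs. Its $C^p$ norm, and hence the required $B$, is bounded independently of $T$.

Start episode $i$ at the center of bump $i$. Then $\xi_T=\pm1$, with a sign that is independent of $u_0$, so $J\ge1/4$ with probability at least $1/2$. For every controller, some sign pattern therefore causes at least $P/2$ such episodes in expectation. With varying initial states, no bound polynomial in $T$ is possible.

## VI. Conclusion

For deterministic systems with an affine envelope, convex tasks and a robust backup, local safe exploration attains the worst-case performance of a controller with perfect preview. For rich classes of step-dependent errors this value is exact, and knowing the dynamics would not improve it. For these classes, whether a task can be learned safely at every norm bound reduces, outside a boundary case, to two questions about the prior: whether the constraints are robustly feasible with causal feedback, and whether the task is robustly feasible with preview. The corresponding value under process noise remains open.
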